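# Linear-Time Posterior Sampling for Bayesian Tensor Product Neural Networks Outside a Hard Signal Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian tensor product neural networks (Bayesian-TPNN) were introduced to find higher-order components of a functional ANOVA model without enumerating them. Their posterior is known to be consistent, and we ask when it can be computed. We consider Gaussian regression with known noise level and $n$ observations of $p$ independent uniform inputs, where $n$ and $p$ are polynomially related. The true network has bounded width, order and coefficients, and bandwidths in a fixed compact interval. The prior is that of Bayesian-TPNN with bandwidths bounded away from zero.

If no variable has a total effect between $c\log p/n$ and $C\sqrt{\log p/n}$, we sample the posterior in $O(np)$ operations with vanishing total variation error. This holds for every fixed interaction order, without heredity, identifiability or separation of the nodes. Inside this window, up to the constants at its two ends, sampling the posterior for a single true node of order $d$ is at least as hard as learning $d$-sparse noisy parities. For logistic regression the same hardness holds at constant signal strength. The main analytic tool is a uniform inequality showing that the squared residual of a TPNN has a main effect in every variable that carries a fixed share of that residual.

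## 1 Introduction

The functional ANOVA model makes a prediction rule interpretable by writing it as a sum of components, each involving few inputs. Its practical limit is the search for these components, since $p$ inputs have about $p^d$ interactions of order $d$. Neural models such as ANOVA-TPNN (Park et al., 2025a) list the components in advance and therefore usually stop at $d=2$.

Bayesian-TPNN (Park et al., 2025b) puts a prior on the components and explores them by MCMC, guided by a pretrained importance distribution $p_{\rm input}$ on the variables. That paper proves posterior consistency for fixed $p$ and proposes updating $p_{\rm input}$ as future work for large $p$. Nearly minimax rates are known for the related ANOVA-BART posterior (Park et al., 2025c) and for the least squares estimator of SCAN (Park et al., 2026). These results do not bound the cost of computing the posterior or the estimator. So they do not say whether the search over $p^d$ components has been avoided.

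In this paper we answer that question when the truth is a TPNN of bounded size. *The answer depends on the total effects of the variables. Weak variables are ignored by the posterior, and strong variables can be found one at a time from squared residuals, whatever the order of their interactions. Between the two lies a window in which the posterior can find interactions that are as hard to compute as noisy parities.*

Computational guarantees for Bayesian model selection are known mainly for linear and tree models. Yang et al. (2016) prove rapid mixing for linear variable selection, also under a condition that excludes intermediate signals. Applied to interactions, their chain works with all $p^d$ candidate features. Tan et al. (2024) bound hitting and mixing times of BART samplers as $n$ grows.

Using squared responses to find interactions is not new. Andoni et al. (2014), the closest algorithmic work, learn sparse polynomials in this way, and Jiang and Liu (2014) use second moments for interaction screening. Joshi et al. (2024) express the statistical query complexity of a fixed sparse link function through a leap exponent. Liu and Ruan (2020) find pure interactions for a binary response at a cost linear in $p$, but with about $p^{2(d-1)}\log p$ observations. TPNNs raise two further difficulties. Their basis functions are unknown and may nearly cancel, and their posterior is in general singular and multimodal.

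Our contributions are as follows. They assume independent uniform inputs, polynomially related $n$ and $p$, and the bounded class of true networks in Section 2.4.

- We prove that squaring a TPNN residual creates a main effect in every variable with a fixed share of the residual, uniformly over all configurations of the nodes (Theorem 3.1).
- For Gaussian regression, we sample the Bayesian-TPNN posterior in $O(np)$ operations whenever no total effect lies between $c_1\log p/n$ and $c_2\sqrt{\log p/n}$ (Theorem 3.2). The prior may have any maximal width at least the true one and allows all orders, but its bandwidths are bounded below.
- We reduce noisy sparse parity to posterior sampling at every signal level between $c_3\log p/n$ and $c_4\sqrt{\log p/n}$ (Theorem 3.3). The reduction applies to all samplers. Under the usual hardness hypothesis for parities, both ends of the window therefore have the right order.

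These are complexity results. The constants depend on the width and order of the truth, and we do not claim that the sampler is practical.

## 2 Preliminaries

### 2.1 Notation

Let $[p]=\{1,\dots,p\}$ and $\sigma(x)=1/(1+e^{-x})$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ refer to the uniform distribution on $[0,1]^p$. We write $e_0=1,e_1,e_2,\dots$ for the orthonormal Legendre polynomials on $[0,1]$, and $d_{\rm TV}$ for total variation distance.

One *operation* is an arithmetic operation or comparison of real numbers, an evaluation of $\exp$ or $\log$, or a draw of a uniform or normal variable.

### 2.2 Probability model for the likelihood

The data $\mathcal D^{(n)}$ are $n$ independent copies of $(\mathbf X,Y)$. We assume the following.

**(S.1)** $\mathbf X$ is uniform on $[0,1]^p$ and $Y=f_0(\mathbf X)+\epsilon$, with $\epsilon\sim N(0,1)$ independent of $\mathbf X$.

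**(S.2)** $n^{1/A}\le p\le n^A$ for a constant $A\ge1$.

In Theorem 3.3(c) only, the response is instead $Y\mid\mathbf X\sim{\rm Bernoulli}(\sigma(f_0(\mathbf X)))$.

### 2.3 Functional ANOVA model

Every square integrable $f$ has a unique orthogonal decomposition $f=\sum_{S\subseteq[p]}f_S(\mathbf x_S)$ in which each $f_S$ integrates to zero in each of its variables. The *total effect* of variable $j$ is

$$\tau_j(f)=\sum_{S\ni j}\|f_S\|_2^2=\mathbb E\,{\rm Var}\big(f(\mathbf X)\mid \mathbf X_{-j}\big).$$

### 2.4 Tensor product neural networks

With the sum-to-zero condition taken under the uniform distribution, as in the theory of Park et al. (2025b), the TPNN factor is

$$\phi(x\mid b,\gamma)=1-\frac{\sigma((x-b)/\gamma)}{\int_0^1\sigma((t-b)/\gamma)\,dt},\qquad b\in[0,1],\ \gamma>0 .$$

A network with $K$ nodes is

$$f_\theta(\mathbf x)=\sum_{k=1}^K\beta_k\prod_{j\in S_k}\phi(x_j\mid b_{j,k},\gamma_{j,k}),$$

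where $\theta$ collects $K$, the nonempty sets $S_k\subseteq[p]$ and the numeric parameters. Each factor has mean zero, so $f_S$ is the sum of the nodes with $S_k=S$.

Fix $K_0,d\in\mathbb N$, $B>0$ and $0<\gamma_{\min}\le\gamma_{\max}$. Let $\mathcal F$ be the class of networks with

$$K\le K_0,\qquad |S_k|\le d,\qquad |\beta_k|\le B,\qquad \gamma_{j,k}\in[\gamma_{\min},\gamma_{\max}].$$

**(S.3)** $f_0\in\mathcal F$.

Nodes may overlap, coincide or nearly cancel, and an interaction need not come with any lower-order component. A member of $\mathcal F$ uses at most $s=K_0d$ variables, and its sup-norm is at most a constant $\xi$.

## 3 Posterior Sampling for Bayesian-TPNN

### 3.1 Prior

We use the prior $\pi$ of Park et al. (2025b), with the bandwidths conditioned to be at least $\gamma_{\min}$.

**Prior for $K$.** We take $\pi(K=k)\propto n^{-C_0k}$ for $0\le k\le K_{\max}$. Here $C_0>0$ is fixed, and $K_{\max}\ge K_0$ may depend on $n$ in any way.

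**Prior for $S_k$.** Given $K$, the nodes are independent. The set $S_k$ is uniform given its size, which equals $m\in[p]$ with probability

$$w_m\propto(1-p_{\rm adding}(m))\prod_{\ell<m}p_{\rm adding}(\ell),\qquad p_{\rm adding}(\ell)=\alpha_{\rm adding}(1+\ell)^{-\gamma_{\rm adding}} .$$

Here $\alpha_{\rm adding}\in(0,1)$ and $\gamma_{\rm adding}>0$.

**Prior for the numeric parameters.** Independently, $\beta_k\sim N(0,\sigma_\beta^2)$, $b_{j,k}\sim{\rm Uniform}(0,1)$, and $\gamma_{j,k}\sim{\rm Gamma}(a_\gamma,b_\gamma)$ conditioned on $\gamma_{j,k}\ge\gamma_{\min}$.

The target is the posterior $\pi(\cdot\mid\mathcal D^{(n)})$ of the whole parameter $\theta$, over all $p$ variables and given all the data.

### 3.2 Algorithm for posterior sampling

The algorithm takes $s$, $\xi$ and two sufficiently large integer constants $M$ and $K_*$.

**Fitting the selected variables.** For $J\subseteq[p]$ and $\alpha\in\{0,\dots,\lceil\log^2n\rceil\}^J$, let $e_\alpha(\mathbf x)=\prod_{j\in J}e_{\alpha_j}(x_j)$. Let $\hat c_\alpha$ be the average of $Y_ie_\alpha(\mathbf X_i)$ over one fold of the data. Define $\hat f_J$ as $\sum_\alpha\hat c_\alpha e_\alpha$ clipped to $[-\xi,\xi]$.

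**Updating the importance scores.** On a fresh fold $I$, compute for each $j\notin J$

$$\hat\omega_j=\max_{1\le m\le M}\Big|\frac1{|I|}\sum_{i\in I}\big(Y_i-\hat f_J(\mathbf X_i)\big)^2e_m(X_{i,j})\Big| .$$

**Sampling on the selected variables.** Let $\Theta_n(J)$ be the set of parameters with $K\le K_*$, $S_k\subseteq J$, $|\beta_k|\le\log n$ and $\gamma_{j,k}\le\log^2n$. We sample the posterior conditioned on this set by rejection. The proposal, built in Appendix B, follows the level sets of the posterior density, so it handles singular and multimodal posteriors.

> **Algorithm 1.**
>
> 1. Split the data into $2s+1$ folds of size $\lfloor n/(2s+1)\rfloor$, and set $J=\emptyset$.
> 2. For $t=1,\dots,s$: compute $\hat f_J$ on fold $2t-1$, compute the scores on fold $2t$, and add to $J$ a variable with the largest score.
> 3. Call the resulting set $\hat J$, and compute $\hat f=\hat f_{\hat J}$ on the last fold.
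> 4. Using all the data, draw $\hat\theta$ from $\Theta_n(\hat J)$ by the sampler of Appendix B.

### 3.3 Accuracy and running time

For general functions the scores can miss every variable. For example, $\cos(2\pi(x_1+x_2+x_3))$ is independent of each $x_j$. TPNNs approximate this function arbitrarily well as the width grows. The first theorem shows that at bounded width such cancellation cannot occur, even approximately.

**Theorem 3.1 (Squared residuals reveal variables).** *For every $\vartheta\in(0,1]$ there are $M_0\in\mathbb N$ and $c>0$, depending only on $\vartheta,K_0,\gamma_{\min},\gamma_{\max}$, with the following property. Let $f\in\mathcal F$ and $j\in[p]$, let $h$ be a bounded function not depending on $x_j$, and put $r=f-h$. If $\tau_j(f)\ge\vartheta\|r\|_2^2$, then*

$$\max_{1\le m\le M_0}\big|\mathbb E[r(\mathbf X)^2e_m(X_j)]\big|\ge c\,\|r\|_2^2 .$$

The variable must carry a fixed share of the residual. This is why Algorithm 1 refits before each update of the scores.

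From now on, constants may depend on $A$, the constants defining $\mathcal F$, the hyperparameters other than $K_{\max}$, and $M,K_*$. All statements are for sufficiently large $n$, uniformly in $f_0$.

**Theorem 3.2 (Linear-time posterior sampling).** *Assume (S.1)–(S.3), and let $M$ and $K_*$ be sufficiently large constants. There are $c_1,c_2,C>0$ such that the following hold.*

*(a) Algorithm 1 uses at most $Cnp$ operations. Each further draw uses at most $n(\log n)^C$ operations.*

*(b) With probability at least $1-n^{-1/3}$, we have $\|\hat f-f_0\|_2^2\le C\sqrt{\log p/n}$.*

*(c) Suppose that every $j\in[p]$ satisfies*

$$\tau_j(f_0)\le c_1\frac{\log p}{n}\qquad\text{or}\qquad\tau_j(f_0)\ge c_2\sqrt{\frac{\log p}{n}} .\tag{1}$$

*Then the conditional law $\hat\pi$ of $\hat\theta$ given the data satisfies*

$$\mathbb E_{f_0}\,d_{\rm TV}\big(\hat\pi,\ \pi(\cdot\mid\mathcal D^{(n)})\big)\le Cn^{-\min(C_0,1)/4}.$$

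Any fixed network satisfies (1) for large $n$. Part (b) needs no condition on the signal, and by orthogonality it also bounds the sum of the squared errors of all components.

**Remark.** A Markov chain that preserves the posterior cannot increase total variation distance to it. If such a chain is started at $\hat\theta$, the bound in (c) holds at every iteration, so no burn-in is needed.

### 3.4 Hardness inside the window

In the *noisy $d$-parity problem*, an unknown set $S\subseteq[p]$ has size $d$. An algorithm may request independent examples $(\mathbf z,w)$, where $\mathbf z$ is uniform on $\{-1,1\}^p$ and $w$ is $\prod_{j\in S}z_j$ with its sign flipped with probability $1/4$. It must output $S$ with probability at least $2/3$. The known algorithms take time $p^{\Omega(d)}$; see Valiant (2015).

Let

$$\psi(x)=\phi(x\mid\tfrac12,\gamma_{\min})=-\tanh\frac{x-1/2}{2\gamma_{\min}},\qquad h_S(\mathbf x)=\prod_{j\in S}\psi(x_j).$$

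For $|S|=d$, every $j\in S$ has total effect $\tau=\beta^2\|\psi\|_2^{2d}$ in the one-node network $\beta h_S$. Call a sampler *accurate at $f_0$* if its expected total variation distance from the posterior is at most $1/4$.

**Theorem 3.3 (Hardness).** *Let $n=n(p)$ satisfy (S.2), and let $\beta=\beta(p)>0$. There are $c_3,c_4>0$ such that each of the following algorithms, if it works at $f_0=\beta h_S$ for all $|S|=d$ and uses $T$ operations, yields an algorithm for noisy $d$-parity with $O(p^2(T+n)\log p)$ expected operations.*

*(a) An accurate posterior sampler under (S.1), where*

$$c_3\frac{\log p}{n}\le\tau\le c_4\sqrt{\frac{\log p}{n}} .$$

*(b) An estimator under (S.1) with squared $L^2$ error at most $\tau/100$ with probability $3/4$, where $\tau\le c_4\sqrt{\log p/n}$. Here $T$ also bounds the cost of evaluating the estimate at a point.*

*(c) An accurate posterior sampler for logistic regression with uniform inputs, where $\beta\le\min(B,1/2)$ is constant.*

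Suppose that the exponent of $p$ needed for noisy $d$-parity is unbounded in $d$. Then for each $a$ there is an order $d$ for which none of these tasks can be done in $(np)^a$ operations. This covers MCMC with any choice or update of $p_{\rm input}$, counting the cost of computing it. Under this hypothesis the rate in Theorem 3.2(b) is optimal among algorithms whose time exponent does not depend on $d$.

## 4 Conclusion

Under (S.1)–(S.3), the Bayesian-TPNN posterior can be sampled in time proportional to the size of the data unless some total effect falls between the orders $\log p/n$ and $\sqrt{\log p/n}$. If noisy parity is hard, this window cannot be removed or narrowed by more than constant factors. For binary responses, hardness persists at constant signal strength.

The results suggest updating $p_{\rm input}$ from squared residuals. We have not proved that a local MCMC algorithm with this update mixes rapidly. The constant $M_0$ is not explicit, and the power of $\log n$ in the rejection sampler is large. Dependent inputs and true networks of growing width also remain open.

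# Appendix

## A Notations and auxiliary facts for the proofs

### A.1 Additional notations

Write $L=\log n$, so that $L/A\le\log p\le AL$. The constants $c,C>0$ may change from line to line. We identify a parameter with its function when no confusion can arise. Let $S_0$ be the set of variables used by the nodes of $f_0$, so $|S_0|\le s$.

For $J\subseteq[p]$, put $f_0^J=\mathbb E[f_0(\mathbf X)\mid\mathbf X_J]$. This is the sum of the nodes of $f_0$ with $S_k\subseteq J$, so $f_0^J\in\mathcal F$. With $\delta(J)=\|f_0-f_0^J\|_2^2$, orthogonality gives

$$\max_{j\notin J}\tau_j(f_0)\le\delta(J)\le\sum_{j\in S_0\setminus J}\tau_j(f_0).\tag{2}$$

Moreover, $\delta(J)$ is nonincreasing in $J$.

### A.2 Auxiliary facts

**(F.1)** *For some $\rho>0$, the map $(x,b,u)\mapsto\phi(x\mid b,e^u)$ is holomorphic and bounded on the complex $\rho$-neighborhood of $[0,1]^2\times[\log\gamma_{\min},\infty)$.*

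Indeed, on this neighborhood $(x-b)e^{-u}$ is within $O(\rho)$ of the interval $[-1/\gamma_{\min},1/\gamma_{\min}]$. For small $\rho$, its sigmoid is bounded and has real part at least $\sigma(-1/\gamma_{\min})/2$. The same then holds for the integral in the definition of $\phi$. In particular, $\phi$ is bounded and Lipschitz on the real domain.

**(F.2)** *If $H$ is holomorphic and bounded by $U$ on the complex $\rho$-neighborhood of $[0,1]^D$, $\rho\le1$, its tensor Chebyshev interpolant of degree $m$ in each variable has uniform error at most $C_DU\rho^{-D}e^{-c_D\rho m}$.*

This is the tensor form of Trefethen (2013, Theorems 8.1 and 8.2).

A polynomial $Q$ of degree at most $m$ in each of $s$ variables satisfies $\|Q\|_\infty\le(m+1)^s\|Q\|_2$, by its Legendre expansion. Now let $g$ be a difference of two members of $\Theta_n(J)$, with $|J|\le s$. By (F.1) and (F.2), $g$ is uniformly within $1/n$ of a polynomial of degree $\lceil L^2\rceil$ in each variable of $J$. Hence

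$$\|g\|_\infty\le L^C(\|g\|_2+1/n).\tag{3}$$

**(F.3)** *For a first-order formula over the reals with a fixed number of variables and rational coefficients, an equivalent quantifier-free formula can be computed in time polynomial in the length of the formula, the degrees and the coefficient bit sizes* (Collins, 1975; Basu et al., 2006, Chapters 11 and 14).

## B Details of the rejection sampler

We follow the principle that crude estimates of marginal volumes can be corrected by rejection (Jerrum et al., 1986).

**Lemma B.1.** *If $\max_i|Y_i|\le2\sqrt n$ and $|J|\le s$, one can draw in $nL^C$ operations from a law within total variation distance $1/n$ of the posterior conditioned on $\Theta_n(J)$.*

If $\max_i|Y_i|>2\sqrt n$, the sampler returns the empty network.

*Proof.* **Polynomial approximation.** The set $\Theta_n(J)$ contains a bounded number of architectures $(K,S_1,\dots,S_K)$. For each one with positive prior mass, rescale the coordinates $(\beta,b,\log\gamma)$ affinely to $\mathbf t\in[0,1]^D$. Here $D\le D_*:=K_*(2s+1)$.

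Write the prior density in these coordinates, times $\exp(-\frac12\sum_i(Y_i-f_\theta(\mathbf X_i))^2)$, as $e^{-H(\mathbf t)}$. The prior probability of the architecture is included in this density. By (F.1), $H$ is holomorphic and bounded by $n^3$ on the $(c/L)$-neighborhood of the cube. It is therefore $n^4$-Lipschitz on the cube.

Interpolate $H$ at degree $\lceil L^3\rceil$ and round the coefficients. By (F.2), this gives a rational polynomial $P$, of degree and bit size at most $L^C$, with $|H-P|\le1$ on the cube. The construction takes $L^C$ evaluations of $H$. Each costs $O(n)$ operations, since the integral in $\phi$ has a closed form.

Compute $\ell_0=\lfloor\min P\rfloor$ by bisection and (F.3). The Lipschitz bound gives

$$\int e^{-H}\ge c\,e^{-\ell_0}n^{-4D}.\tag{4}$$

**Cutting the level sets into pieces.** Let $R=\lceil L^2\rceil$. For $\ell\in\{\ell_0,\dots,\ell_0+R\}$ and $\mathbf k\in\{0,\dots,R\}^D$, define sets $G_i\subseteq[0,1]^i$ by downward recursion. Start from

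$$G_D=\{\mathbf t:\ell\le P(\mathbf t)<\ell+1\}.$$

Given $G_i$, let $G_i(\mathbf v)=\{y:(\mathbf v,y)\in G_i\}$ be its fiber over $\mathbf v\in[0,1]^{i-1}$, and set

$$G_{i-1}=\big\{\mathbf v:\text{the longest interval in }G_i(\mathbf v)\text{ has length in }(2^{-k_i-1},2^{-k_i}]\big\}.$$

The set $G_0$ is a single point or empty. If it is nonempty, define the *piece*

$$G^{\ell,\mathbf k}=\{\mathbf t:(t_1,\dots,t_i)\in G_i\text{ for all }i\le D\}.$$

The statement that a fiber contains an interval longer than a given rational number is a first-order formula with three additional variables. Applying (F.3) at most $D$ times computes all the sets $G_i$ in $L^C$ operations. It also gives a common bound $N\le L^C$ on the number of connected components of every fiber.

The set $G_i$ depends only on $\ell,k_{i+1},\dots,k_D$. A point $\mathbf t$ therefore determines $\ell,k_D,\dots,k_1$ successively, and the pieces are disjoint.

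A point in one of the retained levels belongs to no piece only if, at some stage, it lies in a fiber whose intervals all have length at most $2^{-R-1}$. By Fubini's theorem, these points have volume at most $D(R+1)^{D+1}N2^{-R}$, and on them $e^{-H}\le e^{1-\ell_0}$. The discarded levels have mass at most $e^{-\ell_0-R}$. By (4), the pieces carry all but a fraction $e^{-cL^2}$ of the mass of each architecture.

**Proposal.** Choose an architecture and one of its pieces with probability proportional to $\lambda=e^{-\ell}2^{-|\mathbf k|}$, where $|\mathbf k|=\sum_ik_i$. Then draw $t_i$ uniformly from $G_i(t_1,\dots,t_{i-1})$ for $i=1,\dots,D$.

The $i$-th fiber has length between $2^{-k_i-1}$ and $N2^{-k_i}$. The density $q$ of $\mathbf t$ on the piece is the product of the reciprocal lengths, so

$$N^{-D}e^{-\ell}\le\lambda q(\mathbf t)\le2^De^{-\ell}.$$

For $K=0$ the cube is a point and $q=1$.

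**Acceptance probability.** Accept with probability

$$\frac{e^{-H(\mathbf t)}}{eN^{D_*}\lambda q(\mathbf t)} .$$

Since $\ell-1\le H\le\ell+2$ on the piece, this number lies in $[e^{-3}(2N)^{-D_*},1]$. An accepted point has density proportional to $e^{-H}$ on the union of all pieces of all architectures. We stop after $L^C$ trials, each costing $O(n)+L^C$ operations. The probability that none is accepted is at most $n^{-2}$.

Finally, the endpoints of the fibers are roots of univariate polynomials. Sturm sequences and bisection locate them within $2^{-2R}$ in $L^C$ operations. Each fiber used has length at least $2^{-R-1}$, so this changes the law of each trial by at most $L^C2^{-R}$ in total variation. The errors sum to less than $1/n$. ∎

## C Proof of Theorem 3.1

We first exclude exact cancellation in a class containing all limits of colliding nodes, and then use compactness. Complex poles of sigmoids were used by Fefferman (1994) to identify networks. Here they are used to control a sum of squares.

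**Lemma C.1.** *Let $(a_i,c_i)$, $i\in I$, be finitely many distinct points of $(0,\infty)\times\mathbb R$, with $I\ne\emptyset$. Let*

$$G(x)=v_0+\sum_{i\in I}\sum_{k=0}^{k_i}Q_{i,k}(x)\,\sigma^{(k)}(a_ix+c_i),$$

*where $v_0\in\mathbb R^q$, the $Q_{i,k}$ are polynomials with coefficients in $\mathbb R^q$, and each $Q_{i,k_i}\neq0$. Then $|G|^2$ is not constant on $[0,1]$.*

*Proof.* The bilinear square $G\cdot G$ extends $|G|^2$ meromorphically to $\mathbb C$, so it suffices to find a pole. The poles of $\sigma(a_iz+c_i)$ are simple and lie at

$$z_{i,m}=(-c_i+\pi m\sqrt{-1})/a_i,\qquad m\text{ odd}.$$

Choose $i$ with $a_i$ largest, and let $m$ be an odd prime. Suppose that $z_{i,m}=z_{i',m'}$ with $i'\ne i$. Then $c_{i'}/a_{i'}=c_i/a_i$ and $a_{i'}/a_i=m'/m$. The two parameter pairs are distinct, so $a_{i'}<a_i$ and $0<m'<m$. The fraction $m'/m$ is thus in lowest terms, and $i'$ determines $m$. Hence, for all but finitely many primes $m$, no other index has a pole at $z_{i,m}$.

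The polynomial $Q_{i,k_i}\cdot Q_{i,k_i}$ is a sum of squares of real polynomials, not all zero, so it has finitely many roots. Choose an unshared pole $z_{i,m}$ that is not one of them. Near it,

$$G(z)=\kappa\,Q_{i,k_i}(z_{i,m})(z-z_{i,m})^{-k_i-1}+O(|z-z_{i,m}|^{-k_i})$$

for a scalar $\kappa\neq0$. Thus $G\cdot G$ has a pole of order $2k_i+2$. ∎

With $q=1$, the lemma also shows that the constant $1$ and the functions $x^i\sigma^{(k)}(ax+c)$, for distinct tuples $(a,c,i,k)$ with $a>0$, are linearly independent on $[0,1]$.

**Reduction to one variable.** Regard $g(x)=r(x_j=x,\cdot)$ as a function with values in the Hilbert space $L^2([0,1]^{p-1})$. Since $h$ does not depend on $x_j$,

$$g(x)=v_0+\sum_{k=1}^{K_0}v_k\sigma(a_kx+c_k),\qquad a_k\in[\gamma_{\max}^{-1},\gamma_{\min}^{-1}],\quad c_k\in[-\gamma_{\min}^{-1},0].\tag{5}$$

After an isometry, we may assume $v_k\in\mathbb R^{K_0+1}$. With $\bar g=\int_0^1g$, we have

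$$\int|g|^2=\|r\|_2^2,\qquad\int|g-\bar g|^2=\tau_j(f),\qquad\int|g|^2e_m=\mathbb E[r^2e_m(X_j)].$$

If the theorem fails, normalization gives functions $g_N$ of the form (5) such that

$$\int|g_N|^2=1,\qquad\int|g_N-\bar g_N|^2\ge\vartheta,\qquad\max_{1\le m\le N}\Big|\int|g_N|^2e_m\Big|\le1/N.\tag{6}$$

**A basis that remains stable when nodes collide.** For $u,v\in[K_0]$, let $\chi_{uv}(x)$ be the divided difference of $\sigma(ax+c)$ in $a$ at $a_1,\dots,a_u$ and in $c$ at $c_1,\dots,c_v$. We use two standard facts (de Boor, 2005).

First, by the Hermite–Genocchi formula, $\chi_{uv}(x)$ is jointly continuous in $x$ and the nodes, including repeated nodes.

Second, the divided differences at the initial segments of a list of nodes form a basis of its Hermite functionals. These are the derivatives at each distinct node of order less than its multiplicity.

The $\chi_{uv}$ are therefore an invertible linear transformation of $K_0^2$ distinct functions of the form

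$$\partial_a^i\partial_c^l\sigma(ax+c)=x^i\sigma^{(i+l)}(ax+c).$$

Their span contains every $\sigma(a_kx+c_k)$. By Lemma C.1, the functions $1,\chi_{uv}$ are linearly independent for every choice of nodes. Their Gram matrix is continuous on the compact set of nodes, so its smallest eigenvalue is bounded below.

**Passing to the limit.** The coefficients of $g_N$ in this basis are consequently bounded. Along a subsequence, the coefficients and nodes converge, so $g_N\to G$ uniformly. By (6), $G$ is not constant, and hence has the form in Lemma C.1. Also by (6), the continuous function $|G|^2$ is orthogonal to every $e_m$ with $m\ge1$, so it is constant. This contradicts Lemma C.1. ∎

## D Proof of Theorem 3.2

### D.1 Proof outline

The proof has four steps.

**(STEP 1)** Algorithm 1 selects all strong variables.

**(STEP 2)** The posterior concentrates near $f_0$, where the likelihood nearly factorizes over orthogonal sets of nodes.

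**(STEP 3)** The posterior gives polynomially small mass to networks that use irrelevant variables.

**(STEP 4)** A change of measure extends this conclusion to weak variables.

### D.2 Verifying (STEP 1)

Take $M\ge M_0$, where $M_0$ comes from Theorem 3.1 with $\vartheta=1/(2s)$. At each stage we condition on the earlier folds.

Each $\hat c_\alpha$ is unbiased for $\langle f_0^J,e_\alpha\rangle$ and has variance at most $C/n$. By Section A.2, truncating the Legendre expansion of $f_0^J$ costs at most $1/n$ in $L^2$. Clipping cannot increase the error. Hence $\mathbb E\|\hat f_J-f_0^J\|_2^2\le L^C/n$.

Put $r=f_0-\hat f_J$ and $\omega_j=\max_{1\le m\le M}|\mathbb E[r^2e_m(X_j)]|$. The summands defining $\hat\omega_j$ have bounded sub-exponential norm. Their mean is $\mathbb E[r^2e_m(X_j)]$, because $e_m$ has mean zero. By Markov's inequality, Bernstein's inequality and (S.2), with probability at least $1-n^{-1/3}$ all fits and all scores satisfy

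$$\|\hat f_J-f_0^J\|_2^2\le n^{-1/2},\qquad\max_{j\notin J}|\hat\omega_j-\omega_j|\le C'\sqrt{L/n}.\tag{7}$$

Work on this event. Consider a round in which $\delta(J)>C''\sqrt{L/n}$, for a large constant $C''$. Then

$$\delta(J)\le\|r\|_2^2=\delta(J)+\|\hat f_J-f_0^J\|_2^2\le2\delta(J).$$

By (2), some $j\in S_0\setminus J$ has $\tau_j(f_0)\ge\|r\|_2^2/(2s)$. Theorem 3.1 gives $\omega_j\ge c\delta(J)>2C'\sqrt{L/n}$. On the other hand, $\omega_{j'}=0$ for every $j'\notin S_0\cup J$. So the variable selected in this round lies in $S_0\setminus J$.

If this happens in all $s$ rounds, then $S_0\subseteq\hat J$ and $\delta(\hat J)=0$. Otherwise we use the monotonicity of $\delta$. In either case,

$$\delta(\hat J)\le C''\sqrt{L/n}.\tag{8}$$

Together with (7), this proves (b). By (2), if $c_2>C''\sqrt A$, then $\hat J$ contains

$$J_0:=\{j:\tau_j(f_0)\ge c_2\sqrt{\log p/n}\}.$$

The scores cost $O(np)$ operations, and the fits and Lemma B.1 cost $nL^C$. Since $L^C\le p$ for large $n$, this proves (a).

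### D.3 Verifying (STEP 2)

For any bounded $f$, define the likelihood ratio

$$\Lambda(f)=\exp\sum_{i=1}^n\Big(\epsilon_i(f-f_0)(\mathbf X_i)-\tfrac12(f-f_0)^2(\mathbf X_i)\Big).$$

Then $\mathbb E_{f_0}\Lambda(f)=1$, and the posterior is $\Lambda\,d\pi/Z$ with $Z=\int\Lambda\,d\pi$. Expanding the square gives

$$\Lambda(h+g)=\Lambda(h)\,\Lambda(f_0+g)\exp\Big(-\sum_i(h-f_0)(\mathbf X_i)\,g(\mathbf X_i)\Big).\tag{9}$$

**Lower bound on $Z$.** The architecture of $f_0$ has prior probability at least $cn^{-C_0K_0}p^{-s}$. The prior density of the numeric parameters is bounded below near their true values, within its support. By (F.1),

$$\pi(\|f-f_0\|_\infty\le n^{-2})\ge2n^{-C_1}$$

for a constant $C_1$ that does not depend on $K_*$. The event $\mathcal E_1=\{\max_i|\epsilon_i|\le\sqrt n\}$ has probability at least $1-1/n$. On it, $\Lambda\ge1/2$ throughout this sup-norm ball, so

$$Z\ge n^{-C_1}.\tag{10}$$

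**The sieve.** Take $K_*\ge\max\{K_0,(C_1+1)/C_0\}$ and $d_n=\lceil L/\sqrt{\log L}\rceil$. Let

$$\Theta_n=\{K\le K_*,\ |S_k|\le d_n,\ |\beta_k|\le L,\ \gamma_{j,k}\le L^2\}.$$

We have $w_m\le C(m!)^{-\gamma_{\rm adding}}$ and $d_n\log d_n/L\to\infty$. So the prior probability that a given node violates one of the last three constraints is smaller than every power of $n^{-1}$. Hence $\pi(\Theta_n^c)\le2n^{-C_1-1}$. By (10) and Fubini's theorem,

$$\mathbb E_{f_0}\pi(\Theta_n^c\mid\mathcal D^{(n)})\le C/n.$$

By (F.1), there is $U=CLe^{Cd_n}=n^{o(1)}$ that bounds $\|f\|_\infty$ and $\|f-f_0\|_\infty$ on $\Theta_n$. It can also be taken to bound the Lipschitz constant of $f$ in its numeric parameters. Counting architectures and discretizing these parameters gives a sup-norm $n^{-3}$-net of $\Theta_n$ of size at most $e^{CL^2}$.

**Concentration.** Put $r_n=n^{-2/5}$ and $\mathcal B_n=\{f\in\Theta_n:\|f-f_0\|_2\le r_n\}$. If $\|f-f_0\|_\infty\le U$ and $U\ge1$, then

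$$\mathbb E_{f_0}\Lambda(f)^{1/2}=\Big(\int e^{-(f-f_0)^2/8}\Big)^n\le\exp\Big(-\frac{n\|f-f_0\|_2^2}{9U^2}\Big).\tag{11}$$

For net points at distance at least $r_n/2$ from $f_0$, this is at most $\exp(-n^{1/5-o(1)})$. On $\mathcal E_1$, replacing $f$ by its net point changes $\log\Lambda$ by at most one. Markov's inequality and a union bound show that, with probability at least $1-2/n$, we have $\Lambda\le\exp(-n^{1/10})$ throughout $\Theta_n\setminus\mathcal B_n$. Therefore

$$\mathbb E_{f_0}\pi(\mathcal B_n^c\mid\mathcal D^{(n)})\le C/n.\tag{12}$$

**Factorization.** We claim that, with probability at least $1-1/n$,

$$\Lambda(h+g)\le e\,\Lambda(h)\Lambda(f_0+g)\tag{13}$$

simultaneously for all $h,g\in\Theta_n$ satisfying

$$\langle h-f_0,g\rangle=0,\qquad\|h-f_0\|_\infty\le n^{-1/3},\qquad\|g\|_2\le r_n.\tag{14}$$

Replace such a pair by net points $h',g'$. The variables $(h'-f_0)(\mathbf X_i)g'(\mathbf X_i)$ are bounded by $n^{-1/3+o(1)}$. Their sum has mean $o(1)$ and variance at most $Cn\cdot n^{-2/3}r_n^2=Cn^{-7/15}$.

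By Bernstein's inequality, the sum exceeds $1/2$ in absolute value with probability at most $2\exp(-n^{1/3-o(1)})$. There are at most $e^{CL^2}$ pairs of net points, and returning to $h,g$ changes the sum by $o(1)$. The claim follows from (9).

### D.4 Verifying (STEP 3)

Put $\kappa=\min(C_0,1)$. We show that if $J$ is a fixed set with $|J|\le s$ and all nodes of $f_0\in\mathcal F$ have $S_k\subseteq J$, then

$$\mathbb E_{f_0}\pi\big(\Theta_n(J)^c\mid\mathcal D^{(n)}\big)\le Cn^{-\kappa}.\tag{15}$$

Write $f\in\mathcal B_n$ as $h+g$, where $h$ consists of the nodes with $S_k\subseteq J$ and $g$ of the others. Every node of $g$ has a mean-zero factor in a variable outside $J$. Thus $\langle h-f_0,g\rangle=0$, and both $\|h-f_0\|_2$ and $\|g\|_2$ are at most $r_n$. By (3), the pair satisfies (14).

Split the prior law of one node as $\nu_{\rm in}+\nu_{\rm out}$, according to whether $S_k\subseteq J$. Both parts are sub-probability measures. Define

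$$Z_k=\int\Lambda(h)\,d\nu_{\rm in}^{\otimes k},\qquad W_m=\int\Lambda(f_0+g)\,d\nu_{\rm out}^{\otimes m}.$$

Then $\sum_k\pi(K=k)Z_k\le Z$ and $\mathbb E_{f_0}W_m\le1$. Also, $\pi(K=k+m)\le n^{-C_0}\pi(K=k)$ for $m\ge1$. On the event (13),

$$\int_{\mathcal B_n\setminus\Theta_n(J)}\Lambda\,d\pi\le e\sum_{\substack{k\ge0,\ m\ge1\\k+m\le K_*}}\binom{k+m}{m}\pi(K=k+m)Z_kW_m\le e\,2^{K_*}n^{-C_0}Z\sum_{m=1}^{K_*}W_m .$$

Divide by $Z$, take expectations, and add (12) and the failure probability of (13). This proves (15). Because $Z$ cancels, no estimate of the local geometry of the posterior is needed.

### D.5 Verifying (STEP 4)

Assume (1), and put $f_1=f_0^{J_0}\in\mathcal F$. Since $J_0\subseteq S_0$, we have $|J_0|\le s$. By (2),

$$\|f_0-f_1\|_2^2\le sc_1AL/n.$$

The likelihood ratio of the data laws under $f_0$ and $f_1$ has second moment, under $f_1$, equal to

$$\Big(\int e^{(f_0-f_1)^2}\Big)^n\le\exp\big(e^{4\xi^2}n\|f_0-f_1\|_2^2\big)\le n^{\kappa/2},$$

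provided $c_1$ is small enough.

The statistic $V=\pi(\Theta_n(J_0)^c\mid\mathcal D^{(n)})$ lies in $[0,1]$. By the Cauchy–Schwarz inequality and (15) applied to $f_1$,

$$\mathbb E_{f_0}V\le\big(n^{\kappa/2}\,\mathbb E_{f_1}V\big)^{1/2}\le Cn^{-\kappa/4}.$$

With probability at least $1-2n^{-1/3}$, we have $J_0\subseteq\hat J$ and $\max_i|Y_i|\le2\sqrt n$. On this event $\Theta_n(J_0)\subseteq\Theta_n(\hat J)$, so conditioning the posterior on $\Theta_n(\hat J)$ changes it by at most $V$ in total variation. This holds for each such dataset, so reusing the data after selecting $\hat J$ causes no difficulty. Lemma B.1 adds an error of $1/n$, which proves (c). ∎

## E Proof of Theorem 3.3

Parities were embedded in continuous input spaces by Klivans and Kothari (2014), and binary observations were converted to nearly Gaussian ones by Brennan et al. (2018). To reach the level $\sqrt{\log p/n}$, we compare laws by a second moment and repeat the experiment, as in reductions based on Rényi divergence (Bai et al., 2015).

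We first show that each algorithm, given true regression data, produces a list of at most $T$ sets that contains $S$ with probability at least $1/2$. We then simulate the data from parity examples. Throughout, $|h_S|\le1$, and $\beta\le\min(B,1)$ for large $n$.

### E.1 Recovering the interaction

**Case (a).** Let $\mathcal N$ be the set of networks with no node having $S_k=S$. Every $f\in\mathcal N$ is orthogonal to $f_0=\beta h_S$. If also $f\in\mathcal B_n$, then $\|f\|_2\le r_n$ and $\|f_0\|_2\le r_n$. By (3), the pair $h=0$, $g=f$ satisfies (14). Hence, on the events (10) and (13),

$$\pi(\mathcal N\cap\mathcal B_n\mid\mathcal D^{(n)})\le e\,n^{C_1}\Lambda(0)\int\Lambda(f_0+f)\,d\pi(f).$$

The integral has expectation one. By (11) with $U=1$,

$$\mathbb P\big(\Lambda(0)>n^{-C_1-1}\big)\le n^{(C_1+1)/2}e^{-n\tau/9}\le1/n$$

if $c_3$ is large. Together with (12), this gives $\mathbb E_{f_0}\pi(\mathcal N\mid\mathcal D^{(n)})\le C/n$. The index sets returned by an accurate sampler therefore include $S$ with probability at least $1/2$.

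**Case (b).** Clip the estimate $\tilde f$ to $[-\beta,\beta]$, which does not increase its error. Let $\mathbf X^{(j)}$ be $\mathbf X$ with coordinate $j$ resampled. If $\|\tilde f-f_0\|_2^2\le\tau/100$, the triangle inequality gives

$$\mathbb E\big(\tilde f(\mathbf X)-\tilde f(\mathbf X^{(j)})\big)^2\ \begin{cases}\ge1.4\,\tau,&j\in S,\\ \le0.04\,\tau,&j\notin S.\end{cases}$$

The squared differences are at most $4\beta^2\le C\tau$. By Hoeffding's inequality, $O(p\log p)$ evaluations identify $S$ with conditional probability at least $2/3$. The overall probability is at least $1/2$.

**Case (c).** For the logistic likelihood, $\mathbb E_{f_0}\Lambda=1$ and $\log\Lambda$ is $n$-Lipschitz in sup-norm. The Hellinger affinity of Bernoulli laws with means $u$ and $v$ is at most $1-(u-v)^2/8$. Since $|f_0|\le1$,

$$|\sigma(f)-\sigma(f_0)|\ge\sigma'(2)\min(|f-f_0|,1).$$

Thus the upper bound in (11) holds with another constant in place of $9$. These are the only properties of the likelihood used for (10) and (12), so both remain valid.

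Since $\|f_0\|_2$ is now constant, $\mathcal N\cap\mathcal B_n$ is empty for large $n$. An accurate sampler again returns $S$ with probability at least $1/2$.

### E.2 Simulating the inputs

Take a parity example $(\mathbf z,w)$ and an odd integer $k\ge1$. Independently for each $j$, draw $U_j$ uniformly from $[0,1]$. Set $X_j=U_j$ with probability $(1+z_j\psi(U_j)^k)/2$, and $X_j=1-U_j$ otherwise.

Because $\psi(1-x)=-\psi(x)$, the joint density of $(\mathbf z,\mathbf X)$ is

$$2^{-p}\prod_{j=1}^p\big(1+z_j\psi(x_j)^k\big).$$

So $\mathbf X$ is uniform, and given $\mathbf X$ the $z_j$ are independent with means $\psi(X_j)^k$. It follows that

$$\mathbb E[w\mid\mathbf X]=\tfrac12h_S(\mathbf X)^k.\tag{16}$$

This construction does not use $S$.

### E.3 Simulating the responses

**Gaussian responses.** Take $k=1$. Let $\varphi$ be the standard normal density, and let $t(y)$ be $2\beta y$ clipped to $[-1,1]$. Draw $G\sim N(0,1)$. Set $Y=G$ with probability $(1+wt(G))/2$, and $Y=-G$ otherwise.

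By (16), the simulated law $\mathbb Q$ of $(\mathbf X,Y)$ has density

$$\varphi(y)\big(1+\tfrac12h_S(\mathbf x)t(y)\big)\ge\tfrac12\varphi(y).$$

The true law $\mathbb P$ has density $\varphi(y)e^{ay-a^2/2}$, where $a=\beta h_S(\mathbf x)$. We have

$$\int\varphi(y)\big(e^{ay-a^2/2}-1-ay\big)^2dy=e^{a^2}-1-a^2\le\beta^4$$

and

$$|\beta y-t(y)/2|=(|\beta y|-\tfrac12)_+\le\beta^2y^2/2 .$$

Therefore

$$\chi^2(\mathbb P\,\|\,\mathbb Q)\le4\beta^4+\beta^4\,\mathbb EG^4=7\beta^4 .$$

Set $c_4=\|\psi\|_2^{2d}/\sqrt7$, so that $7n\beta^4\le\log p$. By the Cauchy–Schwarz inequality, a procedure that succeeds with probability at least $1/2$ under $\mathbb P^n$ succeeds under $\mathbb Q^n$ with probability at least

$$\frac{1/4}{(1+7\beta^4)^n}\ge\frac1{4p}.$$

**Logistic responses.** Write $\tanh x=\sum_{k\text{ odd}}t_kx^k$, so that $\sum_k|t_k|x^k=\tan x$ for $0\le x<\pi/2$. For each observation, choose $k$ with probability $2|t_k|(\beta/2)^k$. These probabilities sum to $2\tan(\beta/2)<1$. Generate $\mathbf X$ as in Section E.2 and set $2Y-1={\rm sign}(t_k)\,w$. With the remaining probability, output a uniform $\mathbf X$ and an independent fair bit.

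The input is uniform and independent of $k$. By (16),

$$\mathbb E[2Y-1\mid\mathbf X]=\tanh(\beta h_S(\mathbf X)/2)=2\sigma(\beta h_S(\mathbf X))-1 .$$

The simulation is thus exact. Since $k$ has geometric tails, a dataset costs $O(np)$ expected operations.

### E.4 Repetition and verification

Run the procedure of Section E.1 on $20p$ independent simulated datasets. With probability at least $1-e^{-5}$, one of the resulting lists contains $S$.

For a candidate $S'$ of size $d$, the mean of $w\prod_{j\in S'}z_j$ is $1/2$ if $S'=S$ and zero otherwise. By Hoeffding's inequality, $O(d\log p)$ fresh parity examples estimate all of these at most $p^d$ means within $1/5$, with probability at least $9/10$. Output the listed candidate with the largest empirical mean.

This algorithm succeeds with probability greater than $2/3$. Each repetition costs $O(np+pT\log p)$ expected operations, including verification, so the total is $O(p^2(T+n)\log p)$. ∎
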